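# CONTINUOUS-TIME QUADRATIC PROGRAMMING PROBLEMS: THE BEST ORDER OF ERROR BOUNDS THAT ARE POLYNOMIAL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the optimal value of a continuous-time quadratic programming problem (CQP) can be found from $n$ evaluations of its data. The constraint matrices are constant, nonnegative and normalized, there are at most $d$ variables and $d$ constraints, and the data lie in a Hölder ball of order $r>0$. Among randomized error bounds whose constants are polynomial in $d$, the best order is exactly $\max\{r,(r+1)/2\}$. For uniformly strongly concave objectives it is exactly $\max\{r,(3r+2)/4\}$. Every higher order requires a constant exponential in $d$. For $r\ge1$, and for $r\ge2$ in the strongly concave case, this holds for quantum algorithms as well. In particular, for Lipschitz data the first-order error bound of Wen, Lur and Lu cannot be improved in order without an exponential constant.

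*2020 Mathematics Subject Classification*: 90C20, 90C48, 65Y20, 65C05.

*Key words and phrases*: Continuous-time quadratic programming problems, Error bounds, Randomized algorithms, Query complexity.

## 1. INTRODUCTION

Let $B$ and $K$ be nonnegative $p\times q$ matrices. Let $D(t)$ be a symmetric negative semi-definite $q\times q$ matrix, and let $f(t)\in\mathbb R^q$ and $g(t)\in\mathbb R^p_+$. We consider the *continuous-time quadratic programming problem*

$$
\begin{aligned}
\text{(CQP)}\quad\text{maximize}\quad&\int_0^1\Big\{\tfrac12x(t)^\top D(t)x(t)+f(t)^\top x(t)\Big\}dt\\
\text{subject to}\quad&Bx(t)-\int_0^tKx(s)\,ds\le g(t)\ \text{ for }t\in[0,1],\\
&x\in L^\infty([0,1],\mathbb R^q_+).
\end{aligned}
$$

We call $\theta=(D,f,g)$ the *data* and write $V(\theta)$ for the optimal value.

The case $D=0$ is Bellman's bottleneck problem [4], whose duality theory was developed by Tyndall [20] and Levinson [14]. Andreani et al. [1] studied discrete approximations of the quadratic problem. Wen, Lur and Lu [22] replaced the data by their minima over $n$ subintervals and gave an explicit error bound, from which a mesh can be chosen for any prescribed tolerance. Suppose that $p,q\le d$, that the data have smoothness $r$, and that the matrices are normalized as in Section 2. Their a priori bound [22, (47)] is then $O(d^2n^{-\min\{r,1\}})$. We ask how far its order can be raised while its constant remains polynomial in $d$.

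For neighbouring problems, random sampling raises the order by $1/2$. Bakhvalov [2] proved that the optimal orders for integration are $r$ for deterministic and $r+1/2$ for randomized algorithms, and Novak [16] obtained $r+1$ for quantum algorithms. Kacewicz [12] and Heinrich and Milla [11] established corresponding gains for initial value problems. Heinrich [10] showed how, in a Banach space, the randomized gain depends on the type of the space. On the other hand, randomization gives little help in maximizing an unknown function that need not be concave; see Novak [15] and Krieg [13]. Dependence on the dimension is the subject of tractability theory [17]. We know of no earlier result that determines the best order for (CQP), even with $D=0$, under a polynomial restriction on the constant.

Put $\nu=1$ for the general problem and $\nu=2$ for problems with $D(t)\preceq-\frac12I$, and define

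$$
\alpha=r+\frac12\Big(1-\frac r\nu\Big)^+. \tag{1}
$$

For normalized matrices and data in the unit Hölder ball of order $r$, we prove the following.

- A randomized algorithm finds $V(\theta)$ from $n$ evaluations of $\theta$ with error $Cd^Cn^{-\alpha}$ (Theorem 3.1).
- For every $\delta>0$, every randomized algorithm has worst-case error at least $c_\delta n^{-\alpha-\delta}$, already for $d=O_\delta(\log n)$. If $r\ge\nu$, so does every quantum algorithm (Theorem 5.1).
- For $\nu=1$ and $r\le1$, the order $\alpha$ is attained by the finite program of [22] once each minimum is replaced by a value at a random point (Theorem 6.1).

Thus the gain from randomization decreases linearly with the smoothness and vanishes at $r=\nu$. The logarithmic dimension is the main point of the lower bound, since it forces any higher order to carry a constant exponential in $d$. Cost always means the number of evaluations of the data. We make no claim about the asymptotic order for one fixed pair $(B,K)$.

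The paper is arranged as follows. Section 2 gives the assumptions and a saddle-point formula, and Section 3 proves the upper bound. In Section 4 we construct problems whose values detect whether a string comes from an iterated error-correcting code. Section 5 derives the lower bound. Section 6 gives a computational procedure and examples.

## 2. DUALITY PROPERTIES OF THE PENALIZED PROBLEM

Let $\kappa$ be the largest column sum of $K$. We call $(B,K)$ *normalized* if the following conditions hold.

(A1) $B\ge0$, $K\ge0$, and every column of $B$ is nonzero.

(A2) Every nonzero entry of $B$ is at least $1$, and $q\kappa\le1$.

Condition (A1) is assumed in [22], and (A2) keeps the exponential factors in the bound of [22] below absolute constants. All row and column sums of $K$ are then at most $1$.

Fix $r>0$ and put $\bar r=\lceil r\rceil-1$. For a real function $u$ on $[0,1]$, let $\|u\|_{(r)}$ be the maximum of $\|u\|_\infty,\dots,\|u^{(\bar r)}\|_\infty$ and the Hölder constant of $u^{(\bar r)}$ with exponent $r-\bar r$. Thus $r=1$ is the Lipschitz case.

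Let $\Theta_1$ be the compact convex set of triples $(D,f,g)$ with entries in $[-1,1]$, $D=D^\top\preceq0$ and $g\ge0$. Let $\Theta_2$ be its subset where $D\preceq-\frac12I$. The class $\mathcal D_\nu$ consists of the maps $\theta:[0,1]\to\Theta_\nu$ whose entries all satisfy $\|\cdot\|_{(r)}\le1$.

An algorithm knows $B,K,r,\nu$ and evaluates $\theta$ at no more than $n$ points, which it may choose adaptively and at random. It has *error at most $\varepsilon$* if, for every $\theta\in\mathcal D_\nu$, its output is within $\varepsilon$ of $V(\theta)$ with probability at least $2/3$. Define

$$
e_\nu^{\rm ran}(n,d)=\sup_{(B,K)}\ \inf\{\varepsilon:\text{some algorithm has error at most }\varepsilon\},
$$

where the supremum is over normalized pairs with $p,q\le d$. Define $e^{\rm det}_\nu$ and $e^{\rm qu}_\nu$ likewise for deterministic and quantum algorithms. A quantum query, as in [9], adds a finite encoding of $\theta(t)$ to a register, in superposition over finitely many $t$.

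Below, $C$ denotes constants depending only on $r$, and $A\lesssim A'$ means $A\le Cd^CA'$. Put $\mu=12d^2$ and

$$
\begin{aligned}
F(\theta,x)&=\tfrac12x^\top Dx+f^\top x,\\
L(\theta,y,x)&=F(\theta,x)-\mu\sum_{i=1}^p(Bx-Ky-g)_i^+,\\
H(\theta,y,\lambda)&=\max_{x\in[0,3]^q}\{L(\theta,y,x)+\lambda^\top x\}.
\end{aligned}
$$

The Lipschitz constant of $H$ in $(y,\lambda)$ is $\lesssim1$. For $x\in[0,3]^q$,

$$
|L(\theta,y,x)-L(\theta',y,x)|\lesssim|\theta-\theta'|. \tag{2}
$$

Let $\mathcal Y$ be the set of absolutely continuous paths with $y(0)=0$ and $\dot y\in[0,3]^q$. Let $\Lambda$ be the set of paths $\lambda:[0,1]\to\mathbb R^q$ with $\lambda(1)=0$ and $\mu$-Lipschitz components.

**Lemma 2.1.** *For normalized $(B,K)$ and measurable $\theta:[0,1]\to\Theta_1$, problem (CQP) is solvable and*

$$
V(\theta)=\max_{y\in\mathcal Y}\int_0^1L(\theta,y,\dot y)\,dt. \tag{3}
$$

*Proof.* The maximum exists by concavity and weak compactness. A feasible $x$ satisfies $|x(t)|_\infty\le1+\int_0^t|x|_\infty$. Hence $|x(t)|_\infty<3$ by Gronwall's inequality, and the right side of (3) is at least $V(\theta)$.

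Conversely, take $y\in\mathcal Y$ and put $x=\dot y$. Let $v(t)=\max_i(Bx-Ky-g)_i^+(t)$, and solve $\xi(t)=v(t)+\int_0^t\xi$. Then $\int\xi\le3\int v$. Put $\tilde x_j=(x_j-\xi)^+$.

If $\tilde x_j(t)=0$ whenever $B_{ij}>0$, then $\tilde x$ satisfies row $i$ at $t$, since $g\ge0$ and $K\ge0$. Otherwise (A2) gives

$$
(B\tilde x)_i\le(Bx)_i-\xi\le g_i+(Ky)_i-\int_0^t\xi\le g_i+\int_0^t(K\tilde x)_i.
$$

Thus $\tilde x$ is feasible. On $[0,3]^q$, the function $F$ is $4d^2$-Lipschitz for the maximum norm. The truncation therefore costs at most $\mu\int v$, which does not exceed the penalty. ∎

Define

$$
\Phi^\theta(y,\lambda)=\int_0^1\{H(\theta,y,\lambda)-\lambda^\top\dot y\}\,dt.
$$

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, if $\mathcal Y'\subseteq\mathcal Y$ contains a maximizer $y^*$ of (3), then*

$$
V(\theta)=\sup_{y\in\mathcal Y'}\inf_{\lambda\in\Lambda}\Phi^\theta(y,\lambda).
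$$

*Proof.* The definition of $H$ gives $\Phi^\theta(y^*,\lambda)\ge V(\theta)$ for every $\lambda$. Next,

$$
L(\theta,y,x)=\min_{w\in[0,\mu]^p}\{F(\theta,x)+w^\top(g+Ky-Bx)\}.
$$

With $y=\int_0^tx$, the integral of the expression in braces is concave and weakly upper semicontinuous in $x$. It is affine and weakly continuous in $w$. Both range over weakly compact convex subsets of $L^2$, so the minimax theorem [19] permits exchanging the maximum and the minimum.

Let $w^*$ be a minimizer after the exchange, and put $\lambda^*(t)=\int_t^1K^\top w^*$. Then $\lambda^*\in\Lambda$, and $\int w^{*\top}Ky=\int\lambda^{*\top}\dot y$ for all $y\in\mathcal Y$. Therefore

$$
V(\theta)=\int_0^1\max_{x\in[0,3]^q}\{F(\theta,x)+w^{*\top}(g-Bx)+\lambda^{*\top}x\}\,dt\ge\Phi^\theta(y,\lambda^*)
$$

for every $y\in\mathcal Y$. ∎

## 3. RANDOMIZED APPROXIMATION AND ERROR ESTIMATION

We combine Bakhvalov's control variates [2] with stratified sampling [8]. Write $\mathcal N(\mathcal R,\varepsilon)$ for the covering number of a class $\mathcal R$ in the uniform norm. We use two known estimates.

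- By Birman and Solomjak [7], the class $\mathcal R$ of absolutely continuous real functions on $[0,1]$ with $u(0)=0$ and $\|\dot u\|_{L^2}\le1$ satisfies

$$
\log\mathcal N(\mathcal R,\varepsilon)\le C/\varepsilon. \tag{4}
$$

- Let $t_1,\dots,t_n$ be independent random points, and let $\mathcal R$ consist of measurable functions bounded by $b$. Hoeffding's and Dudley's inequalities [21, Chapters 2 and 8] give

$$
\mathbb E\sup_{R\in\mathcal R}\Big|\frac1n\sum_{l=1}^n\big(R(t_l)-\mathbb ER(t_l)\big)\Big|
\le\frac C{\sqrt n}\Big(b+\int_0^{2b}\sqrt{\log\mathcal N(\mathcal R,\varepsilon)}\,d\varepsilon\Big). \tag{5}
$$

**Theorem 3.1.** *Let $r>0$ and $\nu\in\{1,2\}$. For all $n,d\ge1$,*

$$
C^{-1}n^{-r}\le e^{\rm det}_\nu(n,d)\le Cd^Cn^{-r}
\quad\text{and}\quad
e^{\rm ran}_\nu(n,d)\le Cd^Cn^{-\alpha}.
$$

*Proof.* For the deterministic lower bound take $p=q=1$, $B=1$, $K=0$, $D=-1$, $f=1$ and $g=\frac12+\phi$, where $0\le\phi\le\frac14$. Then $V=\int(g-g^2/2)$. A sum of smooth bumps gives an admissible $\phi$ that vanishes at the $n$ points queried for $\phi=0$ and has $\int\phi\ge C^{-1}n^{-r}$. The two optimal values differ by at least $\frac14\int\phi$.

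For the upper bounds we may use $Cn$ evaluations. Indeed, we can then rescale $n$, and $|V|\lesssim1$ covers small $n$. Put $\eta=n^{-r}$. Piecewise polynomial interpolation, followed by Euclidean projection onto $\Theta_\nu$, gives $\hat\theta:[0,1]\to\Theta_\nu$ with $\|\theta-\hat\theta\|_\infty\lesssim\eta$. By (2) and (3), $|V(\theta)-V(\hat\theta)|\lesssim\eta$. It remains to treat randomized algorithms for $r<\nu$.

Put $\omega=\eta^{1-1/\nu}$. Let $y^*$ and $\hat y$ maximize (3) for $\theta$ and $\hat\theta$, respectively, and define

$$
R(t,y,\lambda)=H(\theta(t),y,\lambda)-H(\hat\theta(t),y,\lambda).
$$

Then $|R|\lesssim\eta$. We claim that

$$
\|\dot y^*-\dot{\hat y}\|_{L^2}\lesssim\omega,\qquad
|R(t,y,\lambda)-R(t,y',\lambda')|\lesssim|y-y'|+\omega|\lambda-\lambda'|. \tag{6}
$$

For $\nu=1$ this is immediate, because $\omega=1$. For $\nu=2$, note that if two $\frac12$-strongly concave functions on a convex set differ by at most $\varepsilon$, then their maximizers are within $2\sqrt\varepsilon$ of each other. Applied to (3), this gives the first estimate. It also applies to the maximum defining $H$, whose maximizer is $\nabla_\lambda H$. Hence $|\nabla_\lambda R|\lesssim\sqrt\eta=\omega$, and (6) follows.

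Let $\mathcal Y'$ consist of the $y\in\mathcal Y$ that satisfy the first bound in (6) in place of $y^*$. This set is known to the algorithm and contains $y^*$. Draw $t_l$ uniformly from $[(l-1)/n,l/n]$, independently for $l=1,\dots,n$, and put

$$
\tilde\Phi(y,\lambda)=\Phi^{\hat\theta}(y,\lambda)+\frac1n\sum_{l=1}^nR\big(t_l,y(t_l),\lambda(t_l)\big). \tag{7}
$$

The algorithm returns $\sup_{\mathcal Y'}\inf_\Lambda\tilde\Phi$. By Lemma 2.2, its error is at most $\sup_{\mathcal Y'\times\Lambda}|\tilde\Phi-\Phi^\theta|$.

Let $\mathcal R$ be the class of functions $t\mapsto R(t,y(t),\lambda(t))$ with $(y,\lambda)\in\mathcal Y'\times\Lambda$. Apply (4) to the components of $y-\hat y$ and of $\omega\lambda(1-\cdot)$. Together with (6), this gives $\log\mathcal N(\mathcal R,\varepsilon)\lesssim\omega/\varepsilon$. Since $\mathbb E\tilde\Phi=\Phi^\theta$ and $\eta\le\omega$, estimate (5) yields

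$$
\mathbb E\sup_{\mathcal Y'\times\Lambda}|\tilde\Phi-\Phi^\theta|\lesssim\sqrt{\eta\omega/n}=n^{-r-\frac12+\frac r{2\nu}}. \tag{8}
$$

Markov's inequality completes the proof. ∎

**Remark 3.1.** If $K=0$, then $V(\theta)=\int H(\theta,0,0)\,dt$, and $\tilde\Phi(0,0)$ has mean error $\lesssim n^{-r-1/2}$. The loss of order proved below is therefore caused by the integral term in the constraints.

## 4. CONSTRUCTING THE HARD PROBLEMS

We arrange a tree along the time axis. All nodes of the same height use the same variables at different times, so the dimension is proportional to the height of the tree.

### 4.1. A tree of codewords

Codes of large dual distance are a standard source of query lower bounds [6]. The iteration below is a form of block composition of dual polynomials; see [18].

Fix integers $k,N\ge1$ and put $m=10k$.

**Lemma 4.1.** *There are a linear code $\mathcal C\subset\mathbb F_2^m$ with $32^k$ words and a word $w_0$ with the following properties. Any $k$ coordinates of a uniformly random codeword are independent and uniform, and the Hamming distance from $w_0$ to $\mathcal C$ exceeds $k$.*

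*Proof.* A Hamming ball of radius $k$ has at most $2^{0.47m}<2^{m/2}$ points. A random subspace of dimension $m/2$ contains a given nonzero word with probability less than $2^{-m/2}$. Some such subspace therefore has no nonzero word of weight at most $k$. Its dual $\mathcal C$ has the first property. The balls of radius $k$ around the words of $\mathcal C$ cannot cover $\mathbb F_2^m$, which gives $w_0$. ∎

Consider the complete $2m$-ary tree whose root has height $N$ and whose leaves have height $0$. Label the children of each internal node by the pairs $(i,\beta)\in\{1,\dots,m\}\times\{0,1\}$.

A *typing* gives each node $u$ a type $\tau(u)\in\{0,1\}$, and each internal node a word $w(u)$, subject to two rules:

- $w(u)\in\mathcal C$ if $\tau(u)=1$, and $w(u)\in\mathcal C+w_0$ if $\tau(u)=0$;
- the child $(i,\beta)$ of $u$ has type $1$ exactly when $w(u)_i=\beta$.

Given the root type, a *random typing* chooses the words uniformly and independently, from the root downwards.

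**Lemma 4.2.** *In a random typing, the joint distribution of the types of fewer than $k^N$ given leaves does not depend on the root type.*

*Proof.* We use induction on the height, the assertion for height $0$ being empty. Call a child of the root heavy if its subtree contains at least $k^{N-1}$ of the given leaves. Conditionally on the root word, the subtrees are independent. By induction, the distribution in question then depends only on the types of the heavy children. There are fewer than $k$ of these. Their types are determined by fewer than $k$ coordinates of the root word, and these coordinates are uniform for both root types. ∎

### 4.2. The time intervals and the data

Each node $u$ of height $j$ receives an interval $I(u)$. Divide it into eight consecutive parts $Q_1(u),\dots,Q_8(u)$ of equal length $\ell_j$. The root receives $[0,1]$, and the intervals of the children of $u$ divide $Q_6(u)$ equally. Thus

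$$
\ell:=\ell_0=\tfrac18(160k)^{-N},\qquad\ell_j=(160k)^j\ell.
$$

Let $M$ be an even integer, and let $s$ be an integer with $1\le s\le M/2$. Both will be chosen in Section 5. Let $J$ be the even integer with $\frac14<2^J\ell\le1$, and put

$$
d=11\cdot32^kN,\qquad h=\frac\ell M,\qquad
\eta=c_0d^{-3}160^{-N}\min\{h^r,\ell^\nu\},\qquad a=2^{J+1}\eta hs. \tag{9}
$$

Here $c_0\in(0,10^{-3}]$ depends only on $r$. Note that

$$
\frac{\eta s}{2M}\le a\le\eta. \tag{10}
$$

Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. Every transition between two constant values below uses a rescaled copy of $S$. We need the following fixed nonnegative functions.

- For $1\le j\le N$, the staircase $G_j$ starts at $0$, rises by $a$ on $Q_4(u)$ for each node $u$ of height $j$, and is otherwise locally constant.
- For $0\le j<N$, the function $\psi_{j,i,\beta}$ vanishes on $Q_6(u)$ for the nodes $u$ of height $j$ and label $(i,\beta)$. It equals $2\eta$ outside the sets $Q_5\cup Q_6\cup Q_7$ of these nodes.
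- The function $\psi$ vanishes on $Q_2(u)$ for all leaves $u$. It equals $2\eta$ outside the sets $Q_1\cup Q_2\cup Q_3$ of the leaves.

An *instance* consists of a typing and, for every leaf $u$, signs $\varepsilon_1(u),\dots,\varepsilon_M(u)\in\{-1,1\}$ with

$$
\sum_{l=1}^M\varepsilon_l(u)=2s\,\tau(u). \tag{11}
$$

Divide $Q_4(u)$ into $M$ cells of length $h$. On the $l$th cell, with left endpoint $t_l$, put

$$
\phi(t)=\eta\,\varepsilon_l(u)\,S'\big((t-t_l)/h\big).
$$

Do the same on $Q_8(u)$ with the opposite signs. Let $\phi=0$ outside these parts of the leaves. This is the only function in the data that will depend on the instance.

We have $|\phi|\le2\eta$ and $\int\phi=0$, and $\int\phi^2$ is the same for all instances. The function $\Psi(t)=2^J\int_0^t\phi$ satisfies $|\Psi|\le\eta$. For each leaf $u$,

$$
\Psi=0\ \text{ on }Q_1\cup Q_2\cup Q_3,\qquad
\Psi=a\tau(u)\ \text{ on }Q_5\cup Q_6\cup Q_7. \tag{12}
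$$

The functions $\phi$, $\psi$, $\psi_{j,i,\beta}$ and $G_j$ have $\|\cdot\|_{(r)}\le Cc_0$. Indeed, they are assembled from smooth pieces of amplitude at most $2\eta\le2c_0h^r$ and width at least $h$. For the staircases we also use $0\le G_j,\dot G_j\le2a/\ell\le2c_0$. Choose $c_0$ so that all these norms are at most $\frac14$.

### 4.3. The program

There are three groups of nonnegative variables.

The first group, $v_0,\dots,v_J$, amplifies $\phi$. Its constraints are

$$
v_0\le\tfrac14+\phi,\qquad v_i+2v_{i-1}\le\tfrac34\quad(1\le i\le J). \tag{13}
$$

The second group consists of $x^+_{j,c}$ and $x^-_{j,c}$, for $1\le j\le N$ and $c\in\mathcal C$, with the constraints $x^\pm_{j,c}\le1$. Write $X^\pm_{j,c}(t)=\int_0^tx^\pm_{j,c}$ and

$$
y_{j,c}=X^+_{j,c}-X^-_{j,c},\qquad
Y_j=\sum_cy_{j,c},\qquad
Y_{j,i,\beta}=\sum_{c:\,c_i=\beta}y_{j,c},\qquad
Y_0(t)=\int_0^tv_J-\frac t4.
$$

We shall penalize the positive parts of the following *forms*:

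$$
\begin{array}{lll}
\text{(F1)}&G_N-Y_N,&\\
\text{(F2)}&Y_{j+1,i,\beta}-Y_j-\psi_{j,i,\beta}&(0\le j<N,\ \text{all labels }(i,\beta)),\\
\text{(F3)}&-y_{j,c}\ \text{ and }\ \pm(X^+_{j,c}+X^-_{j,c}-G_j)&(1\le j\le N,\ c\in\mathcal C),\\
\text{(F4)}&Y_0-\psi.&
\end{array}
$$

Informally, (F1) creates a demand $a$ at the root. By (F2), each node distributes its demand among codewords and passes it to the matching children. By (F3), this distribution stays fixed while the children are visited. A leaf can meet a positive demand without penalty only if it has type $1$.

Expand each form $E$ in the integrals $X^\pm_{j,c}$ and $\int_0^tv_J$. Write $E=A_E-A'_E$, where $A_E$ collects the terms with a plus sign. Each of $A_E$ and $A'_E$ is a sum of distinct integrals and at most two of the functions $G_j$, $\psi_{j,i,\beta}$, $\psi$ and $t/4$. The third group has one variable $z_E$ for each form, with the constraints

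$$
z_E\le d^{-2}A_E,\qquad z_E\le d^{-2}A'_E. \tag{14}
$$

Put $z_E^\circ(t)=d^{-2}t/4$ if $E$ contains $Y_0$, and $z_E^\circ=0$ otherwise. Let

$$
W(v)=\frac16\Big(v_0+\sum_{i=1}^J(v_i+2v_{i-1})\Big)-\frac{\nu-1}2\sum_{i=0}^J\Big(v_i-\frac14\Big)^2.
$$

The objective is

$$
\int_0^1\Big\{W(v)+\frac16\sum_E(z_E-d^{-2}A_E)
-\frac{\nu-1}2\Big(\sum_{j,c,\pm}(x^\pm_{j,c})^2+\sum_E(z_E-z_E^\circ)^2\Big)\Big\}dt. \tag{15}
$$

**Lemma 4.3.** *Up to an additive constant independent of the instance, this is a problem (CQP) with normalized matrices, $p,q\le d$, and data in $\mathcal D_\nu$. The matrices do not depend on the instance, and $D=-(\nu-1)I$.*

*Proof.* The number of forms is $2+2mN+3\cdot32^kN\le4\cdot32^kN$. Also $J+1\le32^kN$. Hence $p,q\le d$. The entries of $B$ lie in $\{0,1,2\}$, with no zero column, and those of $K$ lie in $\{0,d^{-2}\}$. Thus (A1) and (A2) hold. The entries of $g$ are admissible by the choice of $c_0$.

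The identity $\int_0^1\int_0^tx(s)\,ds\,dt=\int_0^1(1-t)x(t)\,dt$ puts (15) in the required form. Each entry of $f$ is affine, with absolute value and absolute slope at most $\frac34+\frac1{6d}<1$. ∎

We include the additive constant in $V$ from now on. The point $v_i^*=\frac14+(-2)^i\phi$ satisfies (13) with equality. It is nonnegative because $2^J\eta\le c_0$. The number $V_0=\int W(v^*)$ depends on $\phi$ only through $\int\phi$ and $\int\phi^2$, so it is the same for all instances. Put

$$
\gamma=\frac{160^{-N}a}{96\,d^2}. \tag{16}
$$

**Lemma 4.4.** *If the root has type $1$ and $\|\Psi\|_{L^2}\le a/\ell$, then $V\ge V_0-\gamma$.*

*Proof.* Take $v=v^*$, so that $Y_0=\Psi$. Call a node active if it and all its ancestors have type $1$. For a node $u$ of height $j\ge1$, the target value of $y_{j,c}$ is $a$ if $u$ is active and $c=w(u)$. It is $0$ otherwise.

Let $y_{j,c}$ start at $0$, move to its target on each such $Q_4(u)$, and otherwise be locally constant. Then $|\dot y_{j,c}|\le\dot G_j$, so we may take

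$$
x^\pm_{j,c}=\tfrac12(\dot G_j\pm\dot y_{j,c})\in[0,2a/\ell].
$$

The forms (F1) and (F3) are nonpositive. So is (F4), by (12) and $|\Psi|\le\eta$. Since $Y_{j+1,i,\beta}\le\eta$ and $Y_j\ge-\eta$, a form (F2) is nonpositive wherever $\psi_{j,i,\beta}=2\eta$.

The remaining times lie in $Q_5\cup Q_6\cup Q_7$ of a node $u$ of height $j$ and label $(i,\beta)$. If $u$ is active, then $Y_{j+1,i,\beta}=Y_j=a$ there. Otherwise $Y_{j+1,i,\beta}=0\le Y_j$. Hence all forms are nonpositive, and $z_E=d^{-2}A_E$ is feasible.

For this choice, $|z_E-z_E^\circ|\le2a/\ell+|\Psi|$. Therefore (15) is at least

$$
V_0-\tfrac92(\nu-1)\,d\,a^2/\ell^2.
$$

This equals $V_0$ if $\nu=1$. If $\nu=2$, then $a/\ell^2\le c_0d^{-3}160^{-N}$, and the loss is at most $\gamma$. ∎

**Lemma 4.5.** *If the root has type $0$, then $V\le V_0-2\gamma$.*

*Proof.* Take any feasible solution, and let $\Sigma(t)$ be the sum of the slacks in (13). Then $|v_i-v_i^*|\le2^i\Sigma$. By concavity and $(\nu-1)4^J\eta\le c_0$,

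$$
W(v)-W(v^*)\le-\frac\Sigma6+2(\nu-1)\eta\Sigma\sum_{i=0}^J4^i
\le-\frac\Sigma{12}\le-\frac\ell{12}|v_J-v_J^*|.
$$

Also (14) gives $z_E-d^{-2}A_E\le-d^{-2}E^+$. Thus the objective is at most $V_0-\Pi/(6d^2)$, where

$$
\Pi=\int_0^1\Big\{\sum_EE^++\ell|v_J-v_J^*|\Big\}dt.
$$

It suffices to prove that $\Pi\ge k^N\ell a=160^{-N}a/8$.

Charge to a node $u$ of height $j$ the integrals over $I(u)$ of the following terms:

- the positive part of the form (F2) with its height and label, or of (F1) if $u$ is the root;
- the positive parts of the forms (F3) of index $j$, if $j\ge1$;
- the positive part of (F4) and the term $\ell|v_J-v_J^*|$, if $j=0$.

Nothing is charged twice. Let $\Pi_u$ be the total charge to $u$ and its descendants. Let $\Delta_u$ be the mean of $Y_{j+1,i,\beta}$ over $Q_6(u)$, where $(i,\beta)$ is the label of $u$. For the root put $\Delta_u=a$, the value of $G_N$ on $Q_6$. We prove by induction on $j$ that

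$$
\tau(u)=0\quad\Longrightarrow\quad\Pi_u\ge k^j\ell\Delta_u. \tag{17}
$$

Suppose first that $u$ is a leaf of type $0$. By (12), for $t\in Q_2(u)$,

$$
Y_0(t+4\ell)-Y_0(t)=\int_t^{t+4\ell}(v_J-v_J^*)\le\int_{I(u)}|v_J-v_J^*|.
$$

Integrating over $Q_2(u)$, we obtain

$$
\Pi_u\ge\Big(\ell\Delta_u-\int_{Q_6}Y_0\Big)+\int_{Q_2}Y_0+\ell\int_{I(u)}|v_J-v_J^*|\ge\ell\Delta_u.
$$

Now let $u$ have type $0$ and height $j\ge1$. Let $\bar y_c$ be the mean of $y_{j,c}$ over $Q_6(u)$. Let $o_c$ be the increase over $Q_6(u)$ of the nondecreasing function $Z_c=X^+_{j,c}+X^-_{j,c}$. Then $y_{j,c}\ge\bar y_c-o_c$ on $Q_6(u)$.

The staircase $G_j$ is constant on $Q_5\cup Q_6\cup Q_7$, whereas $Z_c(t+2\ell_j)-Z_c(t)\ge o_c$ for $t\in Q_5$. Hence $\int_{Q_5\cup Q_7}|Z_c-G_j|\ge\ell_jo_c$. The charge to $u$ itself is therefore at least

$$
\ell_j\Big(\Delta_u-\sum_c\bar y_c\Big)^++\ell_j\sum_c\big((-\bar y_c)^++o_c\big). \tag{18}
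$$

Write $w=w(u)$. The $m$ children $(i,1-w_i)$ have type $0$, and $k\le\operatorname{dist}(c,w)\le m$ for all $c\in\mathcal C$. By induction, the subtrees of these children contribute at least

$$
k^{j-1}\ell\sum_c\operatorname{dist}(c,w)(\bar y_c-o_c)
\ge k^j\ell\sum_c\bar y_c-mk^{j-1}\ell\sum_c\big((-\bar y_c)^++o_c\big). \tag{19}
$$

Since $k^j\ell\le mk^{j-1}\ell\le\ell_j$, adding (18) and (19) gives (17). Applying (17) to the root completes the proof. ∎

## 5. LOWER BOUNDS FOR THE ERROR

**Theorem 5.1.** *Let $r>0$, $\nu\in\{1,2\}$ and $\delta>0$. There are $c_\delta,C_\delta>0$, depending only on $r$ and $\delta$, such that*

$$
e_\nu^{\rm ran}(n,d)\ge c_\delta n^{-\alpha-\delta}
\qquad\text{whenever }n\ge2\text{ and }d\ge C_\delta\log n.
$$

*If $r\ge\nu$, the same bound holds for $e_\nu^{\rm qu}(n,d)$. These bounds hold even if $D=-(\nu-1)I$, $f$ is a known affine function, and only one component of $g$ is unknown.*

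*Proof.* By Lemmas 4.4 and 4.5, an algorithm with error less than $\gamma/2$ determines the root type with probability at least $2/3$ on every instance with $\|\Psi\|_{L^2}\le a/\ell$. One compares its output with $V_0-3\gamma/2$.

We shall find $b=b(k)$, tending to infinity with $k$, such that this is impossible for $n\le b^N/C_1$, while

$$
\gamma\ge C_1^{-N}d^{-5}b^{-\alpha N}. \tag{20}
$$

Here $C_1$ depends only on $r$; in particular, it is independent of $k$ and $N$.

*Case 1: $r\ge\nu$.* Take $M=2$, $s=1$ and $b=k$. Give a leaf the signs $(1,1)$ if it has type $1$, and $(1,-1)$ otherwise. Then $|\Psi|\le a$. Since $h=\ell/2$ and $\alpha=r$, estimate (20) follows from (9), (10) and (16).

Each value $\theta(t)$ depends on the type of at most one leaf. Choose the typing at random. If $n<k^N$, then Lemma 4.2 shows that every sequence of queries and answers has the same probability for both root types.

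For a quantum algorithm, the entries of each query matrix are affine functions of the leaf types. Its acceptance probability is thus a polynomial of degree at most $2n$ in these types, as in [3]. If $2n<k^N$, then Lemma 4.2 shows that this polynomial has the same mean for both root types. Neither kind of algorithm can determine the root type.

*Case 2: $r<\nu$.* Let $s$ be the least positive integer with $\ell/(4s^2)\le\ell^{\nu/r}$, and take $M=4s^2$. Then

$$
\tfrac14\ell^{\nu/r}\le h\le\ell^{\nu/r},\qquad\frac sM=\frac12\sqrt{h/\ell}.
$$

Consequently

$$
\gamma\ge C^{-1}d^{-5}160^{-2N}h^r\sqrt{h/\ell}\ge C^{-1}d^{-5}160^{-2N}\ell^{\alpha\nu/r}.
$$

This gives (20) with $b=(160k)^{\nu/r}/64000$.

Choose the typing at random. Given the typing, choose the signs uniformly subject to (11), independently for different leaves. This hides each leaf type in a gap-majority problem, a device studied in [5].

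Every partial sum of the signs of a leaf has mean in $[0,2s]$. Its variance is at most $M$, because the signs are negatively correlated. Its second moment is thus at most $8s^2$. It follows that $\mathbb E\Psi(t)^2\le2a^2$ for every $t$, and

$$
\mathbb P(\|\Psi\|_{L^2}>a/\ell)\le2\ell^2<1/100. \tag{21}
$$

An evaluation of $\theta$ reveals at most one sign. By exchangeability, the signs at successively queried new positions of a leaf are draws without replacement, however the positions are chosen. Put

$$
\rho=20^{-N}/100,\qquad n_1=\lfloor\rho^2s^2\rfloor\le M/4.
$$

Let $P_\tau$ be the law of the first $n_1$ draws for a leaf of type $\tau$. At each of these draws, the conditional probability of $+1$ under $P_0$ lies in $[\frac14,\frac34]$. The corresponding probability under $P_1$ differs from it by at most $2s/M=1/(2s)$. Each draw therefore contributes at most $4/(3s^2)$ to the relative entropy of $P_1$ with respect to $P_0$.

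By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $\sqrt{n_1}/s\le\rho$. Hence there are probability laws $P,P'_0,P'_1$ with

$$
P_\tau=(1-\rho)P+\rho P'_\tau\qquad(\tau=0,1).
$$

We now simulate the algorithm using only queries to leaf types. Mark each leaf independently with probability $\rho$. For a marked leaf, query its type $\tau$ and generate its first $n_1$ answers from $P'_\tau$. For an unmarked leaf, generate them from $P$. If the algorithm asks for more than $n_1$ positions of a leaf, query that leaf's type and continue with the correct conditional law. This reproduces the distribution of the output exactly.

There are $(20k)^N$ leaves. By Markov's inequality, fewer than $k^N/2$ are marked, except with probability $1/50$. At most $n/(n_1+1)$ further types are queried. Suppose that

$$
n\le\tfrac12k^N\rho^2s^2=\frac{160^{-N}\rho^2}{64h}. \tag{22}
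$$

The right side is at least $b^N/C$. Except with probability $1/50$, the simulation then queries fewer than $k^N$ types. If it is stopped before its $k^N$th query, its output distribution is independent of the root type by Lemma 4.2.

The acceptance probabilities of the original algorithm for the two root types thus differ by at most $1/25$. By (21), an algorithm with error less than $\gamma/2$ would make them differ by at least $1/3-1/100$. This is a contradiction.

*Choice of $k$ and $N$.* In either case, fix $k$ so large that $b\ge2$ and $b^{\delta/2}\ge C_1$. Given $n\ge2$, let $N$ be the least positive integer with $n\le b^N/C_1$. Then $b^N=O(n)$, and the dimension in (9) is $O(\log n)$. The implied constants depend only on $r$ and $\delta$. By (20),

$$
\gamma/2\ge\tfrac12d^{-5}b^{-(\alpha+\delta/2)N}\ge c_\delta n^{-\alpha-\delta}.
$$

The minimal errors are nondecreasing in $d$, so the theorem follows. ∎

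**Corollary 5.1.** *Let $r>0$ and $\nu\in\{1,2\}$.*

(i) *If $\delta>0$ and $e^{\rm ran}_\nu(n,d)\le A(d)n^{-\alpha-\delta}$ for all $n$ and $d$, then $A(d)\ge\exp(cd)$ for some $c>0$ and all large $d$.*

(ii) *If $d(n)/\log n\to\infty$ and $d(n)=n^{o(1)}$, then $e^{\rm ran}_\nu(n,d(n))=n^{-\alpha+o(1)}$.*

*If $r\ge\nu$, both statements also hold for $e^{\rm qu}_\nu$.*

*Proof.* For (i), apply Theorem 5.1 with $\delta/2$ and $n=\lfloor\exp(d/C_{\delta/2})\rfloor$. This gives $A(d)\ge c_{\delta/2}n^{\delta/2}$. Statement (ii) follows from Theorems 3.1 and 5.1. A quantum algorithm can run the deterministic algorithm of Theorem 3.1 on sufficiently accurate encodings of the values, which gives the quantum upper bound. ∎

**Remark 5.1.** The procedure of [22] uses minima over intervals instead of point values. For $r\ge\nu$, the randomized lower bound also covers such queries. In Case 1, an interval containing a whole leaf interval has $\min\phi=-\eta\max S'$, whatever the instance. On any other interval, the minimum depends on at most two leaf types. It therefore suffices to halve the permitted number of queries.

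## 6. COMPUTATIONAL PROCEDURE AND EXAMPLES

The estimator (7) need not lead to a concave program, and we claim no bound on its running time. For $\nu=1$ and $r\le1$, however, one finite concave quadratic program attains the optimal order.

- Step 1. Draw $t_l$ uniformly from $[(l-1)/n,l/n]$, independently for $l=1,\dots,n$.
- Step 2. Evaluate $\theta(t_1),\dots,\theta(t_n)$.
- Step 3. Return the optimal value $V_n$ of

$$
\begin{aligned}
(\mathrm P_n)\quad\text{maximize}\quad&\frac1n\sum_{l=1}^nF(\theta(t_l),x_l)\\
\text{subject to}\quad&Bx_l-\frac1nK\sum_{i<l}x_i\le g(t_l),\quad x_l\ge0\quad(1\le l\le n).
\end{aligned}
$$

**Theorem 6.1.** *Let $0<r\le1$, let $(B,K)$ be normalized with $p,q\le d$, and let $\theta\in\mathcal D_1$. Then*

$$
\mathbb E|V_n-V(\theta)|\le Cd^Cn^{-(r+1)/2}.
$$

*Proof.* Let $\tilde\theta$ be the step function with values $\theta(t_l)$. In (7), let $\hat\theta$ be the step function with the left endpoint values, and take $\omega=1$ and $\mathcal Y'=\mathcal Y$. The proof of (8) applies unchanged.

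The paths and $H$ have Lipschitz constants $\lesssim1$, so $|\Phi^{\tilde\theta}-\tilde\Phi|\lesssim1/n$. Lemma 2.2 and (8) now give

$$
\mathbb E|V(\tilde\theta)-V(\theta)|\lesssim n^{-(r+1)/2}.
$$

Since $K\ge0$, each feasible solution of $(\mathrm P_n)$ defines a feasible step function for $\tilde\theta$. Hence $V_n\le V(\tilde\theta)$.

Conversely, average an optimal solution for $\tilde\theta$ over each subinterval. By concavity this does not decrease the objective, and the constraints of $(\mathrm P_n)$ are violated by at most $3/n$. Truncate the averages as in Lemma 2.1, using

$$
\xi_l=\frac3n+\frac1n\sum_{i<l}\xi_i\le\frac9n.
$$

The result is feasible, so $V(\tilde\theta)-V_n\le36d^2/n$. ∎

**Example 6.1.** The following table gives the best orders of error bounds with constants polynomial in $d$, for normalized matrices.

| $r$ | deterministic | randomized, $D\preceq0$ | randomized, $D\preceq-\frac12I$ |
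|---|---|---|---|
| $1/2$ | $1/2$ | $3/4$ | $7/8$ |
| $1$ | $1$ | $1$ | $5/4$ |
| $3/2$ | $3/2$ | $3/2$ | $13/8$ |
| $r\ge2$ | $r$ | $r$ | $r$ |

For Lipschitz data, the order of the bound in [22] is thus best possible on the general class, while strong concavity allows a randomized gain of exactly $1/4$. The best quantum order for $r<\nu$ is not determined here.

## REFERENCES

1. R. Andreani, P. S. Goncalves and G. N. Silva, Discrete approximations for strictly convex continuous time problems and duality, *Comput. Appl. Math.*, **23** (2004), 81-105.
2. N. S. Bakhvalov, On the approximate calculation of multiple integrals (Russian original, 1959), *J. Complexity*, **31** (2015), 502-516.
3. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, *J. ACM*, **48** (2001), 778-797.
4. R. E. Bellman, *Dynamic Programming*, Princeton University Press, Princeton, 1957.
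5. S. Ben-David and E. Blais, A tight composition theorem for the randomized query complexity of partial functions, *Proc. 61st IEEE FOCS*, 2020.
6. E. Ben-Sasson, P. Harsha and S. Raskhodnikova, Some 3CNF properties are hard to test, *SIAM J. Comput.*, **35** (2005), 1-21.
7. M. Sh. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Math. USSR-Sb.*, **2** (1967), 295-317.
8. S. Haber, A modified Monte-Carlo quadrature, *Math. Comp.*, **20** (1966), 361-368.
9. S. Heinrich, Quantum summation with an application to integration, *J. Complexity*, **18** (2002), 1-50.
10. S. Heinrich, Complexity of initial value problems in Banach spaces, *Zh. Mat. Fiz. Anal. Geom.*, **9** (2013), 73-101.
11. S. Heinrich and B. Milla, The randomized complexity of initial value problems, *J. Complexity*, **24** (2008), 77-88.
12. B. Kacewicz, Almost optimal solution of initial-value problems by randomized and quantum algorithms, *J. Complexity*, **22** (2006), 676-690.
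13. D. Krieg, Randomized versus deterministic optimization for convex and symmetric input classes, arXiv:2611.37642, 2026.
14. N. Levinson, A class of continuous linear programming problems, *J. Math. Anal. Appl.*, **16** (1966), 73-83.
15. E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, Berlin, 1988.
16. E. Novak, Quantum complexity of integration, *J. Complexity*, **17** (2001), 2-16.
17. E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems, Vol. I*, European Mathematical Society, Zürich, 2008.
18. A. A. Sherstov, The intersection of two halfspaces has high threshold degree, *SIAM J. Comput.*, **42** (2013), 2329-2374.
19. M. Sion, On general minimax theorems, *Pacific J. Math.*, **8** (1958), 171-176.
20. W. F. Tyndall, A duality theorem for a class of continuous linear programming problems, *J. Soc. Indust. Appl. Math.*, **13** (1965), 644-666.
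21. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
22. C.-F. Wen, Y.-Y. Lur and T.-H. Lu, Continuous-time quadratic programming problems: approximate solutions and error estimation, *Taiwanese J. Math.*, **16** (2012), 579-604.
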